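\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathsf T}
\newcommand{\II}{\mathcal I}
\newcommand{\BB}{\mathcal B}
\newcommand{\UU}{\mathcal U}
\newcommand{\vt}{\vartheta}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\begin{document}
\title[Change point limit laws for ergodic diffusion processes]
{Change point estimation for discretely observed ergodic diffusion processes: limit laws for changes of every size}
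\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{change point estimation, diffusion processes, discrete observations, discretization bias, quasi-likelihood}

\begin{abstract}
We estimate the time at which the parameters of an ergodic diffusion process change, using $n$ observations with step $h$. Tonaki, Kaino and Uchida (2021) found the limit distribution of quasi-likelihood change point estimators when $nh^2\to0$ and the change shrinks fast enough, and left the distribution open for a change of fixed size. We determine the limit distribution over the whole range from local to fixed changes, in the diffusion parameter, the drift parameter or both. It is the maximizer of a drifted Wiener process, of a process in a random environment, or of a random walk. Under polynomial mixing the results require only $h\to0$ and $nh\to\infty$. No correction of the Euler contrast is needed, because its bias cancels against that of the nuisance estimators. We also give one confidence interval that is valid in all three regimes.
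\end{abstract}
\maketitle

\section{Introduction}\label{sec1}
Let $\{X_t\}_{t\ge0}$ be the $\RR^d$-valued solution of
\begin{align}\label{sde}
\dd X_t=b(X_t,\beta)\dd t+a(X_t,\alpha)\dd W_t,\qquad X_0=x_0 .
\end{align}
Here $W$ is a standard Wiener process in $\RR^d$, the functions $a$ and $b$ are known, and $\theta=(\alpha,\beta)$ lies in a compact convex set $\Theta=\Theta_A\times\Theta_B\subset\RR^p\times\RR^q$. The parameter equals $\theta_1^*=(\alpha_1^*,\beta_1^*)$ on $[0,\tau_*T)$ and $\theta_2^*=(\alpha_2^*,\beta_2^*)$ on $[\tau_*T,T]$. Our aim is to estimate $\tau_*$ from $X_{t_0},\dots,X_{t_n}$, where $t_i=ih$, $h=h_n\to0$ and $T=nh\to\infty$.

Limit laws of change point estimators go back to Hinkley (1970), who obtained the maximizer of a two-sided random walk for independent data. Ling (2016) gave the corresponding theory for time series. For diffusion processes on a fixed time interval, De Gregorio and Iacus (2008) and Iacus and Yoshida (2012) estimated a change in the volatility. The limits of Iacus and Yoshida are mixtures over the state at the change time, built from a Wiener process for a shrinking change and from a random walk for a fixed one. For a change in the drift of a continuously observed mean-reverting process, see Chen et al.\ (2016).

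The discretely observed ergodic case was treated by Tonaki, Kaino and Uchida (2021) under $nh^2\to0$. Put $\vt_\alpha=|\alpha_1^*-\alpha_2^*|$ and $\vt_\beta=|\beta_1^*-\beta_2^*|$. Their Theorems 1 and 3 give Wiener limits when $\vt_\alpha^2/h\to0$ and when $\vt_\beta\to0$, respectively. For fixed changes, their Theorems 2 and 4 give the rates $n$ and $T$, and the limit distributions are explicitly left open. These two theorems need bounds that are uniform in $x$, which exclude the Ornstein--Uhlenbeck process. Tonaki and Uchida (2021) allowed $\alpha$ and $\beta$ to change at different times and removed two side conditions. They kept $nh^2\to0$, the uniform bounds and, for general $a$, the condition $\vt_\alpha^2/h\to0$. For fixed changes they again obtained rates only.

We improve these results in three ways.
\begin{enumerate}
\item We find the limit distribution for changes of every size. This includes both open cases, the missing range in which $\vt_\alpha\to0$ but $\vt_\alpha^2/h\not\to0$, and simultaneous changes of $\alpha$ and $\beta$. When $\vt_\alpha$ is of order $\sqrt h$, or the drift changes by a fixed amount, the limit depends on the whole path of the diffusion around the change.
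\item The uniform bounds in $x$, the assumed maximal ergodic theorems and the additional smoothness in $\beta$ are no longer needed.
\item Under polynomial mixing, the condition $nh^2\to0$ is dropped and nothing replaces it.
\end{enumerate}
The last point differs from parameter estimation, where slower designs call for higher order contrasts (Kessler, 1997; Uchida and Yoshida, 2012). The nuisance estimators have a bias of order $h$, which may be much larger than the change, but this bias recenters the contrast. Indeed, the change point estimator can become inconsistent if the true parameters are used in their place.

The limit theorem is stated in Section \ref{sec2}. Section \ref{sec3} constructs the nuisance estimators and Section \ref{sec4} a confidence interval. Examples follow in Section \ref{sec5}, and all proofs are collected in Section \ref{sec6}.

\section{Main Results}\label{sec2}
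The quantities $\theta_1^*$, $\theta_2^*$ and $\tau_*$ may depend on $n$, with $\tau_*$ in a fixed interval $[\underline\tau,\overline\tau]\subset(0,1)$. We take $h\le1$ and put $n_*=[n\tau_*]$. We distinguish three situations.

\smallskip
\noindent\textbf{Situation I.} Only $\alpha$ changes, so that $\beta_1^*=\beta_2^*=\beta^*$.

\noindent\textbf{Situation II.} Only $\beta$ changes, so that $\alpha_1^*=\alpha_2^*=\alpha^*$.

\noindent\textbf{Situation III.} Either parameter or both may change.
\smallskip

Let $\Pi$ be the projection of $\RR^{p+q}$ onto the coordinates that may change. The size of the change is measured by
\begin{align*}
\vt=|D(\theta_1^*-\theta_2^*)|=(\vt_\alpha^2+h\vt_\beta^2)^{1/2},\qquad D=\diag(I_p,\sqrt h\,I_q).
\end{align*}
Write $A=aa^\TT$, $\Delta X_i=X_{t_i}-X_{t_{i-1}}$ and $f_{i-1}(\theta)=f(X_{t_{i-1}},\theta)$. Let $P_t^\theta$ be the transition kernel of \eqref{sde} with constant parameter $\theta$. For a signed measure $\mu$, put $\mu f=\int f\dd\mu$ and $\|\mu\|=\sup_{|f|\le1}|\mu f|$. Following Tonaki et al.\ (2021), set
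\begin{align*}
\Xi^\alpha(x,\alpha)&=\bigl[\tr(A^{-1}\partial_{\alpha^l}A\,A^{-1}\partial_{\alpha^m}A)(x,\alpha)\bigr]_{l,m},\qquad
\Xi^\beta(x,\theta)=\partial_\beta b^\TT A^{-1}\partial_\beta b\,(x,\theta),\\
\Gamma^\alpha(x,\alpha,\alpha')&=\tr\bigl(A^{-1}(x,\alpha)A(x,\alpha')-I_d\bigr)-\log\det\bigl(A^{-1}(x,\alpha)A(x,\alpha')\bigr),\\
\Gamma^\beta(x,\alpha,\beta,\beta')&=\bigl|a^{-1}(x,\alpha)(b(x,\beta)-b(x,\beta'))\bigr|^2 .
\end{align*}
Our conditions on the model are as follows.
\begin{enumerate}
\item[\textbf{[C1]}] $a$ and $b$ are Lipschitz in $x$, uniformly in $\theta$.
\item[\textbf{[C2]}] For each $l>0$ there is $C$ with $\sup_{\theta,t}\int|y|^lP_t^\theta(x,\dd y)\le C(1+|x|)^C$.
\item[\textbf{[C3]}] $\inf_{x,\alpha}\det A(x,\alpha)>0$.
\item[\textbf{[C4]}] The derivatives $\partial_x^i\partial_\alpha^ja$ and $\partial_x^i\partial_\beta^jb$, $0\le i,j\le4$, are continuous and grow polynomially in $x$, uniformly in $\theta$.
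\item[\textbf{[C5]}] For each $\theta$ there is an invariant probability $\mu_\theta$ with $\|P_t^\theta(x,\cdot)-\mu_\theta\|\to0$ for all $x$, and $\theta\mapsto\mu_\theta$ is weakly continuous.
\end{enumerate}
These correspond to [C1]--[C5] of Tonaki et al.\ (2021). We state the moment bound uniformly in $\theta$ and in the initial state, since the process restarts at the change, and we read ergodicity as convergence in total variation. For slow designs we also use
\begin{enumerate}
\item[\textbf{[M]}] For some $\rho>1$ and $C$, $\ \sup_\theta\|P_t^\theta(x,\cdot)-\mu_\theta\|\le C(1+|x|)^C(1+t)^{-\rho}$.
\end{enumerate}

Let $\kappa=0$ in Situation I and $\kappa=1$ otherwise, and define
\begin{align*}
\zeta_i(\beta)=\frac{\Delta X_i-\kappa hb_{i-1}(\beta)}{\sqrt h},\qquad
\ell_i(\theta)=-\frac12\Bigl(\zeta_i(\beta)^\TT A_{i-1}^{-1}(\alpha)\zeta_i(\beta)+\log\det A_{i-1}(\alpha)\Bigr).
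\end{align*}
Let $\hat\theta_1,\hat\theta_2\in\Theta$ be estimators such that $\hat\theta_1-\hat\theta_2$ lies in the range of $\Pi$. In Situation I the contrast is free of $\beta$, and we formally put $\hat\beta_k=\beta^*$. The change point estimator is
\begin{align*}
\hat\tau_n=\frac1n\argmax_{0\le m\le n}\mathbb L_n(m),\qquad
\mathbb L_n(m)=\sum_{i\le m}\ell_i(\hat\theta_1)+\sum_{i>m}\ell_i(\hat\theta_2),
\end{align*}
with ties broken arbitrarily. In Situations I and II this is the estimator of Tonaki et al.\ (2021), taken on the grid.

Let $s_i(\theta)=D^{-1}\partial_\theta\ell_i(\theta)$, and let $\bar G(\theta,\eta)$ be the mean of $s_1(\theta)$ for the stationary process with parameter $\eta$. For $k=1,2$ we require
\begin{enumerate}
\item[\textbf{[P1]}] $\hat\theta_k-\theta_k^*\pto0$ and $|D(\hat\theta_k-\theta_k^*)|=O_p(h)+o_p(\vt)$.
\item[\textbf{[P2]}] $D(\hat\theta_1-\hat\theta_2)=D(\theta_1^*-\theta_2^*)+o_p(\vt)$.
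\item[\textbf{[P3]}] $\Pi\bar G(\hat\theta_k,\theta_k^*)=o_p(\vt)$.
\end{enumerate}
Proposition \ref{prop1} shows that the ordinary quasi-likelihood estimators have these properties, however slowly $h$ tends to zero.

\subsection{The limit theorem}
On the change we assume
\begin{enumerate}
\item[\textbf{[A1]}] $n\vt^2\to\infty$, and either $h/\vt\to0$ or \textbf{[M]} holds.
\item[\textbf{[A2]}] $\theta_k^*\to\theta_k^0=(\alpha_k^0,\beta_k^0)\in\mathrm{Int}\,\Theta$, $\ \vt^{-1}D(\theta_1^*-\theta_2^*)\to e=(e_\alpha,e_\beta)$ and $h/\vt^2\to\lambda\in[0,\infty]$. If $\alpha_1^0\ne\alpha_2^0$, then also $n\tau_*-n_*\to\varphi\in[0,1]$.
\end{enumerate}
The limits in \textbf{[A2]} always exist along subsequences. Write $\mu_k=\mu_{\theta_k^0}$. If $\alpha_1^0=\alpha_2^0=\alpha_0$, which is equivalent to $\vt\to0$, put
\begin{align*}
c(x)&=a^{-1}(x,\alpha_0)\int_0^1\partial_\beta b\bigl(x,\beta_2^0+u(\beta_1^0-\beta_2^0)\bigr)e_\beta\,\dd u,\qquad
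Q(x)=\frac12\sum_{l=1}^pe_\alpha^l\bigl(a^{-1}\partial_{\alpha^l}A\,(a^{-1})^\TT\bigr)(x,\alpha_0),\\
\sigma^2(x)&=2\tr\bigl(Q(x)^2\bigr)=\tfrac12e_\alpha^\TT\Xi^\alpha(x,\alpha_0)e_\alpha,\qquad J(x)=|c(x)|^2+\sigma^2(x).
\end{align*}
If $\alpha_1^0\ne\alpha_2^0$, put $J(x)=\Gamma^\alpha(x,\alpha_1^0,\alpha_2^0)$. The change must be visible:
\begin{enumerate}
\item[\textbf{[A3]}] $\mu_kJ>0$ for $k=1,2$. If $\lambda=0$, then $J>0$ $\mu_1$-almost everywhere.
\end{enumerate}

The error in the change time turns out to be of order $h/\vt^2$. Thus $\lambda$ measures how far the diffusion moves within the window of uncertainty. There are three regimes, each with a limit process $\Lambda$. Below, $B$ is a two-sided standard Wiener process and $\int_0^v=-\int_v^0$ for $v<0$.

\smallskip
\noindent\textbf{Regime 1:} $\lambda=\infty$. Then $\theta_1^0=\theta_2^0$. With $\mathcal J=\mu_1J$, let
\begin{align*}
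\Lambda(v)=\mathcal J^{1/2}B_v-\tfrac12\mathcal J|v|,\qquad v\in\RR .
\end{align*}

\noindent\textbf{Regime 2:} $\lambda<\infty$ and $\vt\to0$. Then $c(x)=\sqrt\lambda\,a^{-1}(x,\alpha_0)(b(x,\beta_1^0)-b(x,\beta_2^0))$. Let $\{Y_v\}_{v\in\RR}$ be the solution of
\begin{align}\label{Y}
\dd Y_v=\lambda\bigl(b(Y_v,\beta_1^0)1_{\{v<0\}}+b(Y_v,\beta_2^0)1_{\{v\ge0\}}\bigr)\dd v+\sqrt\lambda\,a(Y_v,\alpha_0)\dd\mathcal W_v
\end{align}
that is stationary with law $\mu_1$ on $(-\infty,0]$. Here $\mathcal W$ is a two-sided Wiener process in $\RR^d$, and $(Y,\mathcal W)$ is independent of $B$. With forward It\^o integrals on both half-lines, let
\begin{align*}
\Lambda(v)=\int_0^vc(Y_u)^\TT\dd\mathcal W_u+\int_0^v\sigma(Y_u)\dd B_u-\frac12\Bigl|\int_0^vJ(Y_u)\dd u\Bigr|,\qquad v\in\RR .
\end{align*}

\noindent\textbf{Regime 3:} $\alpha_1^0\ne\alpha_2^0$. Then $\lambda=0$. Let $Y_0\sim\mu_1$, and let $\nu_1,\dots,\nu_d$ be the eigenvalues of $A^{-1}(Y_0,\alpha_1^0)A(Y_0,\alpha_2^0)$. Take i.i.d.\ standard normal variables $\chi_{i,l}$, independent of $Y_0$, and put
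\begin{align}\label{walk}
y_i^0=\frac12\sum_{l=1}^d\Bigl((\nu_l^{-1}-1)w_{i,l}\chi_{i,l}^2+\log\nu_l\Bigr),\qquad
w_{i,l}=\begin{cases}1,&i\le0,\\ \varphi+(1-\varphi)\nu_l,&i=1,\\ \nu_l,&i\ge2.\end{cases}
\end{align}
Define $\Lambda$ on $\mathbb Z$ by $\Lambda(0)=0$ and $\Lambda(j)-\Lambda(j-1)=y_j^0$.

\begin{thm}\label{th1}
In any of Situations I--III, assume \textbf{[C1]}--\textbf{[C5]}, \textbf{[A1]}--\textbf{[A3]} and \textbf{[P1]}--\textbf{[P3]}. Then $\Lambda$ has almost surely a unique maximizer, and
\begin{align*}
n\vt^2(\hat\tau_n-\tau_*)&\dto\argmax_{v\in\RR}\Lambda(v)&&\text{in Regimes 1 and 2},\\
n(\hat\tau_n-\tau_*)&\dto\argmax_{j\in\mathbb Z}\Lambda(j)-\varphi&&\text{in Regime 3}.
\end{align*}
\end{thm}

\begin{rmk}\label{rmk1}
If $nh^2$ is bounded, then $n\vt^2\to\infty$ gives $h/\vt\to0$, so \textbf{[M]} is not needed. When $h/\vt\to0$, \textbf{[P1]} implies \textbf{[P2]} and, by Lemma \ref{lem1}, \textbf{[P3]}. In the design of Tonaki et al.\ (2021), the theorem therefore applies to all $\sqrt n$-consistent estimators of $\alpha$ and $\sqrt T$-consistent estimators of $\beta$, as in their conditions [C6-I] and [C6-II].
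\end{rmk}

\begin{rmk}
The second part of \textbf{[A3]} cannot be omitted. In Situation I with fixed parameters, suppose that $a(\cdot,\alpha_1^*)=a(\cdot,\alpha_2^*)$ on an open ball of positive $\mu_1$-measure. For small $t>0$, the path stays in the ball during $[\tau_*T,\tau_*T+t]$ with probability bounded away from zero. On this event the solutions with change times $\tau_*T$ and $\tau_*T+t$ coincide. Hence no estimator of $\tau_*$ has error $o_p(1/T)$ in both models.
\end{rmk}

\subsection{A change in the diffusion parameter}
Let $\mathsf V=\argmax_v(B_v-|v|/2)$. In Situation I we have $\vt=\vt_\alpha$ and $e_\beta=0$. If $\lambda=0$, the process \eqref{Y} is constant. Brownian scaling then gives the following form of Theorem \ref{th1}.

\begin{cor}\label{cor1}
Under the assumptions of Theorem \ref{th1} in Situation I, if $\vt_\alpha\to0$, then
\begin{align*}
n\vt_\alpha^2(\hat\tau_n-\tau_*)\dto
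\begin{cases}
\mathsf V/\mu_1(\sigma^2),&h/\vt_\alpha^2\to\infty,\\[1mm]
\displaystyle\argmax_v\Bigl(\int_0^v\sigma(Y_u)\dd B_u-\frac12\Bigl|\int_0^v\sigma^2(Y_u)\dd u\Bigr|\Bigr),&h/\vt_\alpha^2\to\lambda\in(0,\infty),\\[3mm]
\mathsf V/\sigma^2(Y_0),&h/\vt_\alpha^2\to0.
\end{cases}
\end{align*}
For a fixed change, $n\hat\tau_n-n_*$ converges in law to the maximizer of the walk with steps \eqref{walk}.
\end{cor}

The first line is the limit in Theorem 1 of Tonaki et al.\ (2021), and the last assertion supplies the law missing from their Theorem 2. The third line and the walk are long-horizon counterparts of the limits of Iacus and Yoshida (2012). The number $\varphi$ accounts for the increment that straddles the change. Since the limit of $n(\hat\tau_n-\tau_*)$ lives on $\mathbb Z-\varphi$, this sequence is tight but does not converge when $\tau_*$ is a fixed irrational number.

\subsection{A change in the drift parameter}
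In Situation II we have $n\vt^2=T\vt_\beta^2$, $\sigma=0$ and $\lambda=\lim\vt_\beta^{-2}$. For a fixed change we substitute $t=\lambda v$.

\begin{cor}\label{cor2}
Under the assumptions of Theorem \ref{th1} in Situation II, if $\vt_\beta\to0$, then $T\vt_\beta^2(\hat\tau_n-\tau_*)\dto\mathsf V/\mathcal J$. For a fixed change,
\begin{align*}
T(\hat\tau_n-\tau_*)\dto\argmax_{t\in\RR}\Bigl(\int_0^tg(Y_u)^\TT\dd\mathcal W_u-\frac12\Bigl|\int_0^t|g(Y_u)|^2\dd u\Bigr|\Bigr),
\end{align*}
where $g(x)=a^{-1}(x,\alpha_0)(b(x,\beta_1^*)-b(x,\beta_2^*))$ and $Y$ solves \eqref{Y} with $\lambda=1$.
\end{cor}

The second assertion supplies the law missing from Theorem 4 of Tonaki et al.\ (2021). Their condition $\inf_x|g(x)|>0$ is replaced by $\mu_k|g|^2>0$.

\section{Estimation of the nuisance parameters}\label{sec3}
The increments with indices in $\II_1=\{1,\dots,n_*\}$ and $\II_2=\{n_*+2,\dots,n\}$ are generated by $\theta_1^*$ and $\theta_2^*$, respectively. Let $\BB_k\subset\II_k$ be deterministic intervals with $\liminf|\BB_k|/n>0$. If $\underline\tau$ and $\overline\tau$ are known, as in Section 3 of Tonaki et al.\ (2021), one can take $\BB_1=\{1,\dots,[n\underline\tau]\}$ and $\BB_2=\{[n\overline\tau]+2,\dots,n\}$.

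In Situations I and III, let $\hat\theta_k$ maximize $\sum_{i\in\BB_k}\ell_i(\theta)$. In Situation II, let $\hat\alpha$ be the estimator of Situation I computed from $\BB_1$, or any estimator with $\hat\alpha-\alpha^*=O_p(h+n^{-1/2})$. Then let $\hat\beta_k$ maximize $\sum_{i\in\BB_k}\ell_i(\hat\alpha,\beta)$ and put $\hat\theta_k=(\hat\alpha,\hat\beta_k)$. We use the usual identifiability condition, whose part on $\beta$ is omitted in Situation I.
\begin{enumerate}
\item[\textbf{[E]}] For $k=1,2$, $\ \mu_k\Gamma^\alpha(\cdot,\alpha,\alpha_k^0)>0$ if $\alpha\ne\alpha_k^0$, and $\mu_k\Gamma^\beta(\cdot,\alpha_k^0,\beta,\beta_k^0)>0$ if $\beta\ne\beta_k^0$. The matrices $\mu_k\Xi^\alpha(\cdot,\alpha_k^0)$ and $\mu_k\Xi^\beta(\cdot,\theta_k^0)$ are invertible.
\end{enumerate}

\begin{prop}\label{prop1}
Under \textbf{[C1]}--\textbf{[C5]}, \textbf{[A1]}, \textbf{[A2]} and \textbf{[E]}, these estimators satisfy \textbf{[P1]}--\textbf{[P3]}.
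\end{prop}

Under \textbf{[M]}, Theorem \ref{th1} thus holds for them whenever $h\to0$, $nh\to\infty$ and $n\vt^2\to\infty$. It does not hold in this generality for $\sqrt n$-consistent nuisance estimators, or even for the true values.

\begin{prop}\label{prop2}
Consider Situation I for $\dd X_t=-\beta X_t\dd t+\alpha\dd W_t$, with $\beta>0$ fixed, $\alpha_2^*=\alpha_0>0$ and $\alpha_1^*=\alpha_0+\vt$. Let $n\vt^2\to\infty$ and $\vt/h\to0$, for instance $h=n^{-1/4}$ and $\vt=n^{-1/3}$. With the estimators above, $n\vt^2(\hat\tau_n-\tau_*)\dto\alpha_0^2\mathsf V/2$. With $\hat\alpha_k=\alpha_k^*$, we have $\hat\tau_n\pto0$.
\end{prop}

\section{A confidence interval for all regimes}\label{sec4}
In practice the regime is unknown, and the limit laws depend on the model. The following interval needs neither. For $\gamma\in(0,1)$ put
\begin{align*}
\UU_n(m)=\frac{\sum_{j=0}^me^{\mathbb L_n(j)}}{\sum_{j=0}^ne^{\mathbb L_n(j)}},\qquad
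m_n(u)=\min\{m:\UU_n(m)\ge u\},\qquad
\mathcal C_n=\Bigl[\frac{m_n(\gamma/2)-1}n,\ \frac{m_n(1-\gamma/2)+1}n\Bigr].
\end{align*}

\begin{thm}\label{th2}
Under the assumptions of Theorem \ref{th1}, the length of $\mathcal C_n$ is $O_p(1/(n\vt^2))$. Moreover, $P(\tau_*\in\mathcal C_n)\to1-\gamma$ in Regimes 1 and 2, and $\liminf_nP(\tau_*\in\mathcal C_n)\ge1-\gamma$ in Regime 3.
\end{thm}

The principle behind this result is classical: in a translation invariant model, posterior intervals for the flat prior are confidence intervals (Pitman, 1939). For change points, see Cobb (1978) and Siegmund (1988). We verify the invariance for our limits and handle a change between grid points by monotonicity.

\section{Examples}\label{sec5}
\subsection{A sufficient condition for [C2], [C5] and [M]}\label{sec5.1}
Assume \textbf{[C1]}, \textbf{[C3]} and \textbf{[C4]}. Let $A$ be bounded, and let $x^\TT b(x,\beta)\le C-\delta|x|$ for all $x,\beta$ and some $\delta>0$. For small $\epsilon$, the generator maps $f(x)=\exp(\epsilon\sqrt{1+|x|^2})$ to a function bounded above by $C-\delta'f$. The transition densities at time one are bounded below on compact sets. Both bounds are uniform in $\theta$, so Harris' theorem (Hairer and Mattingly, 2011) gives
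\begin{align*}
\sup_\theta\|P_t^\theta(x,\cdot)-\mu_\theta\|\le\min\{2,\,Ce^{\epsilon|x|-\delta''t}\}.
\end{align*}
This implies \textbf{[M]} for every $\rho$. It also implies \textbf{[C5]}, as $\mu_\theta$ is a uniform limit of the weakly continuous family $P_t^\theta(0,\cdot)$. Finally, $\sup_{\theta,t}P_t^\theta f(x)\le Ce^{\epsilon|x|}$ and Markov's inequality give \textbf{[C2]}. All models below are of this type, and \textbf{[A3]} and \textbf{[E]} are immediate for them.

\subsection{Ornstein--Uhlenbeck process}
Let $\dd X_t=-\beta(X_t-\gamma)\dd t+\alpha\dd W_t$ with $\alpha,\beta>0$. The earlier conditions for the rate $n$ fail in this model; see Remark 4 of Tonaki and Uchida (2021). Corollary \ref{cor1} gives this rate for a fixed change of $\alpha$, together with the walk \eqref{walk} with $\nu_1=(\alpha_2^*/\alpha_1^*)^2$. For a fixed change of $\beta$, the function $g(x)=-(\beta_1^*-\beta_2^*)(x-\gamma)/\alpha$ is unbounded and has a zero. Corollary \ref{cor2} applies nonetheless.

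\subsection{Hyperbolic diffusion model}
Let $\dd X_t=(\beta-\gamma X_t/\sqrt{1+X_t^2})\dd t+\alpha\dd W_t$ with $\alpha>0$ and $\gamma>|\beta|$. If only $\beta$ changes, by a fixed amount, then $g$ is constant and
\begin{align*}
T(\hat\tau_n-\tau_*)\dto\alpha^2\,\mathsf V/(\beta_1^*-\beta_2^*)^2 .
\end{align*}
This is the case simulated for the drift in Section 6.2 of Tonaki et al.\ (2021).

\subsection{A model with state dependent information}
Let $b(x,\beta)=-\beta x$ and $A(x,\alpha)=1+\alpha x^2/(1+x^2)$ with $\alpha,\beta>0$. In Situation I,
\begin{align*}
\sigma^2(x)=\frac{x^4}{2(1+(1+\alpha_0)x^2)^2}.
\end{align*}
The first limit in Corollary \ref{cor1} has exponential tails. The third has no mean, because the invariant density is positive near zero, so that $P(|\mathsf V|/\sigma^2(Y_0)>t)\ge\delta t^{-1/4}$ for large $t$. The limit law therefore does change at $\vt_\alpha\asymp\sqrt h$.

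\section{Proofs}\label{sec6}
We write $R(x)$ for a function of the form $C(1+|x|)^C$, where $C\ge1$ may vary but does not depend on $n$ or on the parameters. A function $f(x,\theta)$, which may depend on $h$ and on several parameters, is called \emph{regular} if
\begin{align*}
|f(x,\theta)|\le R(x),\qquad|f(x,\theta)-f(x',\theta')|\le(R(x)+R(x'))(|x-x'|+|\theta-\theta'|).
\end{align*}
By \textbf{[C3]} and \textbf{[C4]}, $a^{-1}$ and its derivatives are bounded by $R$. By \textbf{[C2]}, \textbf{[C5]} and the Markov property, every moment of $X_t$ and of $\mu_\theta$ is bounded uniformly in $n$, $t$ and $\theta$. Let $X^{x,\eta}$ be the solution with initial value $x$ and parameter $\eta$, and let $\|\cdot\|_l$ be the $L^l$-norm. The inequalities of Burkholder and Gronwall give, for $t\le1$ and $l\ge2$,
\begin{align}\label{basic}
\Bigl\|\sup_{u\le t}|X_u^{x,\eta}-x|\Bigr\|_l\le\sqrt t\,R(x),\qquad
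\|X_t^{x,\eta}-X_t^{x',\eta'}\|_l\le C|x-x'|+R(x)|\eta-\eta'| .
\end{align}
It suffices to prove our results along a further subsequence of any given subsequence. By \textbf{[A1]} we may therefore assume one of the alternatives
\begin{align}\label{alt}
\text{(a) }\ h=o(\vt),\qquad\qquad\text{(b) }\ \vt=O(h)\text{ and \textbf{[M]} holds}.
\end{align}

\begin{lem}\label{lem1}
For $\theta=(\alpha,\beta)$ and $\eta=(\alpha',\beta')$, the mean of $s_1(\theta)$ for the process $X^{x,\eta}$ is
\begin{align*}
G(x,\theta,\eta)=H(x,\theta,\eta)D(\eta-\theta)+h\,r(x,\theta,\eta).
\end{align*}
Here $H$ and $r$ are regular and continuously differentiable in $\theta$, and $H=\diag(H^\alpha,H^\beta)$ does not depend on $h$. We have $H^\alpha=\frac12\Xi^\alpha$ if $\alpha=\alpha'$, $H^\beta=\kappa\Xi^\beta$ if $\beta=\beta'$, and
\begin{align}\label{grad}
H^\alpha(\alpha'-\alpha)=-\tfrac12\partial_\alpha\Gamma^\alpha(x,\alpha,\alpha'),\qquad
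H^\beta(\beta'-\beta)=-\tfrac\kappa2\partial_\beta\Gamma^\beta(x,\alpha,\beta,\beta').
\end{align}
\end{lem}
\begin{proof}
The components of the score are
\begin{align}\label{score}
s^{\alpha,l}=\tfrac12\tr\bigl(A^{-1}\partial_{\alpha^l}A\,A^{-1}(\zeta\zeta^\TT-A)\bigr),\qquad s^\beta=\kappa\,\partial_\beta b^\TT A^{-1}\zeta .
\end{align}
With $\mathcal A$ the generator under $\eta$, apply $P_hf=f+h\mathcal Af+\int_0^h(h-t)P_t\mathcal A^2f\,\dd t$ to $f(y)=y-x$ and $f(y)=(y-x)(y-x)^\TT$. This gives
\begin{align*}
\EE\,\Delta X_1=hb(x,\beta')+h^2r_1,\qquad\EE\,\Delta X_1\Delta X_1^\TT=hA(x,\alpha')+h^2r_2,
\end{align*}
where $r_1,r_2$ are regular in $(x,\eta)$ by \textbf{[C4]} and \eqref{basic}. Hence $\EE\zeta=\sqrt h(b(x,\beta')-\kappa b(x,\beta))+h^{3/2}r_1$ and $\EE\zeta\zeta^\TT=A(x,\alpha')+hr_3$, with $r_3$ regular and smooth in $\beta$. Insert these in \eqref{score} and set
\begin{align*}
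H^\alpha_{lm}&=\frac12\int_0^1\tr\Bigl((A^{-1}\partial_{\alpha^l}A\,A^{-1})(x,\alpha)\,\partial_{\alpha^m}A(x,\alpha+u(\alpha'-\alpha))\Bigr)\dd u,\\
H^\beta&=\kappa\,\partial_\beta b(x,\beta)^\TT A^{-1}(x,\alpha)\int_0^1\partial_\beta b(x,\beta+u(\beta'-\beta))\dd u .
\end{align*}
Differentiation of $\Gamma^\alpha$ and $\Gamma^\beta$ gives \eqref{grad}.
\end{proof}

\begin{lem}\label{lem2}
The following hold, with constants that depend on $f$ only through its stated bounds.
\begin{enumerate}
\item[(i)] If $f$ is measurable and $|f|\le R$, then $x\mapsto P_1^\eta f(x)$ is regular, uniformly in $\eta$.
\item[(ii)] $\|P_t^\eta(x,\cdot)-\mu_\eta\|\to0$ as $t\to\infty$, uniformly in $\eta\in\Theta$ and in $x$ from a bounded set.
\item[(iii)] Under \textbf{[M]} there is $\rho'>1$ such that $|P_t^\eta f-\mu_\eta f|\le(1+t)^{-\rho'}R$ whenever $|f|\le R$. If $f$ is regular, then $|\mu_\eta f-\mu_{\eta'}f|\le C|\eta-\eta'|$.
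\end{enumerate}
\end{lem}
\begin{proof}
(i) For smooth $f$ with compact support, we have the formula of Elworthy and Li (1994),
\begin{align*}
\partial_{x^j}P_1^\eta f(x)=\EE\Bigl[f(X_1^{x,\eta})\int_0^1\bigl(a^{-1}(X_t^{x,\eta})\partial_{x^j}X_t^{x,\eta}\bigr)^\TT\dd W_t\Bigr].
\end{align*}
It follows from $f(X_1)=P_1f(x)+\int_0^1(\partial_xP_{1-t}f)(X_t)a(X_t)\dd W_t$ and the It\^o isometry. By \textbf{[C1]} the derivative of the flow has bounded moments, so the right side is bounded by $R(x)$. Taking the supremum over such $f$ bounds $\int R\,\dd|P_1^\eta(x,\cdot)-P_1^\eta(x',\cdot)|$, which proves (i) for measurable $f$.

(ii) Let $\eta_j\to\eta$, $x_j\to x$, $u_j\to\infty$ and $|f_j|\le1$, and fix $t$. By (i), every subsequence of $g_j=P^{\eta_j}_{u_j-t}f_j$ has a further subsequence that converges locally uniformly. By \eqref{basic} and \textbf{[C5]}, $P_t^{\eta_j}(x_j,\cdot)\to P_t^\eta(x,\cdot)$ and $\mu_{\eta_j}\to\mu_\eta$ weakly. Therefore
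\begin{align*}
\limsup_j|P^{\eta_j}_{u_j}f_j(x_j)-\mu_{\eta_j}f_j|=\limsup_j|P_t^{\eta_j}g_j(x_j)-\mu_{\eta_j}g_j|\le\|P_t^\eta(x,\cdot)-\mu_\eta\| .
\end{align*}
Let $t\to\infty$ and use compactness.

(iii) The first claim follows from H\"older's inequality and the moment bounds, with $\rho'=\rho(1-1/l)$ for large $l$. Put $f_j=P_j^{\eta'}f-\mu_{\eta'}f$. Since $f_j=P_1^{\eta'}f_{j-1}$, part (i) shows that the functions $(1+j)^{\rho'}f_j$ are regular, uniformly in $j\ge0$. By invariance of $\mu_\eta$ and \eqref{basic},
\begin{align*}
|\mu_\eta f-\mu_{\eta'}f|=\Bigl|\sum_{j\ge0}\mu_\eta(P_1^\eta-P_1^{\eta'})f_j\Bigr|\le C|\eta-\eta'|\sum_{j\ge0}(1+j)^{-\rho'} .
\end{align*}
The series converges, which completes the proof.
\end{proof}

For $1\le j\le|\II_k|$, let $\II_k(j)$ consist of the $j$ elements of $\II_k$ nearest to the change. Put $\langle f\rangle_{k,j}=j^{-1}\sum_{i\in\II_k(j)}f_{i-1}$.

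\begin{lem}\label{lem3}
Let $f$ be regular and $k\in\{1,2\}$.
\begin{enumerate}
\item[(i)] If $\BB\subset\II_k$ is an interval with $h|\BB|\to\infty$, then $|\BB|^{-1}\sum_{i\in\BB}f_{i-1}\pto\mu_kf$, uniformly in any parameters of $f$.
\item[(ii)] For every $\epsilon>0$, $\ \lim_{S\to\infty}\limsup_nP\bigl(\max_{j\ge S/h}|\langle f\rangle_{k,j}-\mu_kf|>\epsilon\bigr)=0$.
\item[(iii)] $\max_j\langle R\rangle_{k,j}=O_p(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\eta=\theta_k^*$. Since $\mu_\eta f\to\mu_kf$, we may center $f$ so that $\mu_\eta f=0$.

Suppose first that $X$ is stationary with parameter $\eta$. By Lemma \ref{lem2}(ii) and the moment bounds, $|\EE f(X_0)f(X_t)|\le\psi(t)$ for a bounded function $\psi\downarrow0$ that does not depend on $\eta$. For every $t$, an average of $N$ consecutive terms thus has variance at most
\begin{align}\label{var}
2\psi(0)(t+1)/(Nh)+2\psi(t).
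\end{align}
This gives (i) for each parameter value. Uniformity follows from a finite net and regularity.

For (ii), cut the indices into blocks of length $N=\lceil S_0/h\rceil$, moving away from the change. Let $U_m$ be the modulus of the average of $f$ over block $m$, and let $U_m'$ be the average of $|f|$. With $m=[j/N]\ge1$,
\begin{align*}
|\langle f\rangle_{k,j}|\le(U_1+\dots+U_m)/m+U'_{m+1}/m .
\end{align*}
The sequence $U_m$ is stationary in either direction of time. By the maximal ergodic inequality, the first term exceeds $\epsilon$ for some $m$ with probability at most $\EE U_1/\epsilon$, which is small for large $S_0$ by \eqref{var}. The second exceeds $\epsilon$ for some $m\ge m_0$ with probability at most $C/(\epsilon^2m_0)$. Choosing $S_0$ and then $S$ large proves (ii).

In general, the period governed by $\eta$ starts from a tight family of laws. Given $\epsilon'>0$, Lemma \ref{lem2}(ii) provides $S_1$ and a coupling with a stationary process which, with probability $1-\epsilon'$, agrees with $X$ on this period except for its first $S_1$ time units. The exceptional terms change the averages by $O_p(S_1/(h|\BB|))$ in (i), and by $O_p(S_1/S)$ uniformly in $j$ in (ii). This proves both claims.

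For (iii), use (ii) when $j\ge S/h$. For smaller $j$, use $\sup_{|t-\tau_*T|\le S+2}R(X_t)=O_p(1)$.
\end{proof}

For random fields $\psi_i(\theta)$, $i\in\II_k$, an interval $\BB\subset\II_k$ and $L\ge1$, put
\begin{align*}
\mathcal M_\BB(\psi)=\max_{\BB'\subset\BB}\sup_\theta\Bigl|\sum_{i\in\BB'}\psi_i(\theta)\Bigr|,\qquad
\mathcal N_{k,L}(\psi)=\max_j\sup_\theta\frac{\vt\,|\sum_{i\in\II_k(j)}\psi_i(\theta)|}{L+j\vt^2},
\end{align*}
where $\BB'$ runs over subintervals. The use of Sobolev's inequality in the next lemma follows Iacus and Yoshida (2012).

\begin{lem}\label{lem4}
Fix $l>p+q$.
\begin{enumerate}
\item[(i)] Let $\psi_i$ be continuously differentiable in $\theta$. If $\psi_i(\theta)$ and $\partial_\theta\psi_i(\theta)$ are martingale differences with $L^l$-norms at most $\epsilon$, then $\EE\mathcal M_\BB(\psi)\le C\epsilon|\BB|^{1/2}$ and $\EE\mathcal N_{k,L}(\psi)\le C\epsilon L^{-1/2}$.
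\item[(ii)] Assume \textbf{[M]}. Let $\psi_i(\theta)=h(f_{i-1}(\theta)-\mu_{\theta_k^*}f(\cdot,\theta))$, where $f$ is regular and continuously differentiable in $\theta$. Then $\EE\mathcal M_\BB(\psi)\le C((h|\BB|)^{1/2}+1)$ and $\EE\mathcal N_{k,1}(\psi)\le C(\sqrt h+\vt)$.
\end{enumerate}
\end{lem}
\begin{proof}
A sum over a subinterval is a difference of two partial sums starting at the left end of $\BB$. Also $\sup_\Theta|g|^l\le C\int_\Theta(|g|^l+|\partial_\theta g|^l)\dd\theta$. To bound $\mathcal M_\BB$ it is therefore enough to bound, for fixed $\theta$, the $L^l$-norm of the maximal partial sum of $\psi_i$ and of $\partial_\theta\psi_i$. In (i) the inequalities of Doob and Burkholder do this.

In (ii) we use the martingale approximation of Gordin and Lif\v{s}ic (1978). Let $N=\lceil1/h\rceil$, $\Delta=Nh\in[1,2]$ and $P_t=P_t^{\theta_k^*}$. Let $\tilde f$ be the centered version of $f$ or of $\partial_\theta f$. By Lemma \ref{lem2}(iii), $u=\sum_{j\ge0}P_{j\Delta}\tilde f$ satisfies $|u|\le R$ and $\tilde f=u-P_\Delta u$. Along one residue class of $\BB$ modulo $N$, the states $Z_0,Z_1,\dots$ form a Markov chain with kernel $P_\Delta$ and at most $h|\BB|$ steps, and
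\begin{align*}
\sum_{j=0}^m\tilde f(Z_j)=u(Z_0)-P_\Delta u(Z_m)+\sum_{j=1}^m\bigl(u(Z_j)-P_\Delta u(Z_{j-1})\bigr).
\end{align*}
The maximum over $m$ has $L^l$-norm at most $C((h|\BB|)^{1/2}+1)$. Summing over the $N$ classes and multiplying by $h$ costs a factor $Nh\le2$.

Finally, suppose that $\EE\mathcal M_\BB\le\epsilon|\BB|^{1/2}+\epsilon'$ for all $\BB$. Splitting the range of $j\vt^2$ at the points $2^mL$, $m\ge0$, gives
\begin{align*}
\EE\mathcal N_{k,L}\le\sum_{m\ge0}\frac{\epsilon(2^mL)^{1/2}+\epsilon'\vt}{2^{m-1}L}\le C(\epsilon L^{-1/2}+\epsilon'\vt).
\end{align*}
This yields the remaining bounds.
\end{proof}

In Lemmas \ref{lem5}--\ref{lem8} the assumptions of Theorem \ref{th1} are in force. Put $y_i=\ell_i(\hat\theta_1)-\ell_i(\hat\theta_2)$ and $\Lambda_n(j)=\mathbb L_n(n_*+j)-\mathbb L_n(n_*)$. For $j\ge0$,
\begin{align}\label{sides}
\Lambda_n(-j)=-\sum_{i\in\II_1(j)}y_i,\qquad\Lambda_n(j+1)=y_{n_*+1}+\sum_{i\in\II_2(j)}y_i .
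\end{align}
Let $\theta^0(u)=\theta_2^0+u(\theta_1^0-\theta_2^0)$. For $i\in\II_k$ define the martingale differences
\begin{align*}
M_i(\theta)=s_i(\theta)-G_{i-1}(\theta,\theta_k^*),\qquad z_i=\int_0^1e^\TT M_i(\theta^0(u))\dd u,
\end{align*}
and set
\begin{align*}
K_1(x)=\int_0^1(1-u)\,e^\TT H(x,\theta^0(u),\theta_1^0)e\,\dd u,\qquad
K_2(x)=\int_0^1u\,e^\TT H(x,\theta^0(u),\theta_2^0)e\,\dd u .
\end{align*}
These functions are evaluated by Lemma \ref{lem1}: a block whose parameter is constant along $\theta^0(u)$ is given by $\Xi^\alpha$ or $\Xi^\beta$, and otherwise we integrate \eqref{grad}. In Regimes 1 and 2 this yields $K_1=K_2=J/2$. In Regime 3, where $e_\beta=0$, it yields
\begin{align*}
K_1=\frac{\Gamma^\alpha(\cdot,\alpha_2^0,\alpha_1^0)}{2|\alpha_1^0-\alpha_2^0|^2},\qquad
K_2=\frac{\Gamma^\alpha(\cdot,\alpha_1^0,\alpha_2^0)}{2|\alpha_1^0-\alpha_2^0|^2}.
\end{align*}
In every regime, $K_k$ is regular, nonnegative and has the same zeros as $J$. The next lemma contains the cancellation of the bias.

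\begin{lem}\label{lem5}
We have $y_{n_*+1}=O_p(\vt)$. For $i\in\II_k$,
\begin{align*}
y_i=\vt z_i-(-1)^k\vt^2K_k(X_{t_{i-1}})+\omega_i,\qquad\text{where}\quad
\max_j\frac{|\sum_{i\in\II_k(j)}\omega_i|}{1+j\vt^2}\pto0 .
\end{align*}
\end{lem}
\begin{proof}
Call an array negligible if it has the property claimed for $\omega_i$. By Lemma \ref{lem3}(iii), this is so for any array bounded by $o_p(\vt^2)R_{i-1}$, with an $o_p$-factor independent of $i$.

Let $\hat\theta(u)=\hat\theta_2+u(\hat\theta_1-\hat\theta_2)$ and $\hat e=\vt^{-1}D(\hat\theta_1-\hat\theta_2)$. Then $\Pi\hat e=\hat e$, $\hat e\pto e$ by \textbf{[P2]}, and
\begin{align*}
y_i=\vt\int_0^1\hat e^\TT s_i(\hat\theta(u))\dd u .
\end{align*}
By \eqref{score} and \eqref{basic}, $\sup_\theta|\partial_\theta^js_i(\theta)|$ has bounded moments for $j\le2$ and all $i$. This gives the first claim. For $i\in\II_k$ we suppress the argument $\theta_k^*$ of $G$, $H$ and $r$, and write
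\begin{align*}
s_i(\hat\theta(u))=M_i(\hat\theta(u))+\bigl(G_{i-1}(\hat\theta(u))-G_{i-1}(\hat\theta_k)\bigr)+G_{i-1}(\hat\theta_k).
\end{align*}

[i] The martingale term. Its contribution to $y_i$ differs from $\vt z_i$ by an array whose weighted maximum is at most
\begin{align*}
|\hat e-e|\,\mathcal N_{k,1}(M)+\sup_u|\hat\theta(u)-\theta^0(u)|\,\mathcal N_{k,1}(\partial_\theta M).
\end{align*}
This is $o_p(1)$ by \textbf{[P1]} and Lemma \ref{lem4}(i).

[ii] The middle term. By Lemma \ref{lem1} it equals $H_{i-1}(\hat\theta(u))D(\hat\theta_k-\hat\theta(u))$, up to an error bounded by
\begin{align*}
R_{i-1}\,|\hat\theta_1-\hat\theta_2|\,\bigl(|D(\theta_k^*-\hat\theta_k)|+h\bigr).
\end{align*}
Now $|\hat\theta_1-\hat\theta_2|\le\min\{C,h^{-1/2}\vt|\hat e|\}$. By \textbf{[P1]} the error is thus at most $(O_p(\sqrt h\,\vt)+o_p(\vt))R_{i-1}=o_p(\vt)R_{i-1}$. The vector $D(\hat\theta_k-\hat\theta(u))$ is $(1-u)\vt\hat e$ for $k=1$ and $-u\vt\hat e$ for $k=2$. As $H$ is regular, the contribution to $y_i$ is $-(-1)^k\vt^2K_k(X_{t_{i-1}})$, with an error bounded by $o_p(\vt^2)R_{i-1}$.

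[iii] The bias term $\vt\hat e^\TT G_{i-1}(\hat\theta_k)$. Under \eqref{alt}(a) it is bounded by $o_p(\vt^2)R_{i-1}$. Under \eqref{alt}(b) we have $w=h^{-1}D(\theta_k^*-\hat\theta_k)=O_p(1)$. With a bar denoting the $\mu_{\theta_k^*}$-mean,
\begin{align*}
G_{i-1}(\hat\theta_k)=\bar G(\hat\theta_k)+h(H_{i-1}-\bar H)(\hat\theta_k)\,w+h(r_{i-1}-\bar r)(\hat\theta_k).
\end{align*}
The first part contributes $\vt\hat e^\TT\Pi\bar G(\hat\theta_k)=o_p(\vt^2)$ by \textbf{[P3]}. By Lemma \ref{lem4}(ii), the other two contribute an array with weighted maximum $O_p(\sqrt h+\vt)=o_p(1)$. Hence the bias term is negligible.
\end{proof}

\begin{lem}\label{lem6}
For every $\epsilon>0$ there are $\delta,L>0$ such that
\begin{align*}
\liminf_nP\bigl(\Lambda_n(j)\le-\delta|j|\vt^2\ \text{ for all $j$ with }|j|\vt^2\ge L\bigr)\ge1-\epsilon .
\end{align*}
\end{lem}
\begin{proof}
We first find $\delta>0$ such that, for all large $L$,
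\begin{align}\label{lower}
\liminf_nP\bigl(\langle K_k\rangle_{k,j}\ge4\delta\ \text{ for $k=1,2$ and all $j$ with }j\vt^2\ge L/2\bigr)\ge1-\epsilon/2 .
\end{align}
By Lemma \ref{lem3}(ii) and \textbf{[A3]}, there is $S$ such that $\langle K_k\rangle_{k,j}\ge\mu_kK_k/2>0$ for $k=1,2$ and all $j\ge S/h$, with probability at least $1-\epsilon/4$ for large $n$. If $\lambda>0$ and $L$ is large, then $j\vt^2\ge L/2$ implies $j\ge S/h$, and \eqref{lower} follows.

If $\lambda=0$, we treat $j<S/h$ by continuity of the path, as in Iacus and Yoshida (2012). By Lemma \ref{lem2}(ii), $X_{\tau_*T}$ converges in law to $\mu_1$, and $K_1,K_2>0$ $\mu_1$-almost everywhere. By \eqref{basic} there are $\delta'>0$ and $u\in(0,S)$ such that, with probability at least $1-\epsilon/4$ for large $n$, $K_k(X_t)\ge\delta'$ for $k=1,2$ and $|t-\tau_*T|\le2u$. Since $K_k\ge0$, on this event $\langle K_k\rangle_{k,j}\ge\delta'u/(2S)$ for all $j<S/h$. This proves \eqref{lower}.

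By \eqref{sides} and Lemma \ref{lem5}, $\Lambda_n(-j)$ (with $k=1$) and $\Lambda_n(j+1)$ (with $k=2$) are at most
\begin{align*}
-j\vt^2\langle K_k\rangle_{k,j}+(L+j\vt^2)\mathcal N_{k,L}(z)+(1+j\vt^2)o_p(1)+O_p(\vt),
\end{align*}
uniformly in $j$. Here $\EE\mathcal N_{k,L}(z)\le CL^{-1/2}$ and $\vt$ is bounded. For large $L$ and $n$, with probability at least $1-\epsilon/2$ the last three terms sum to at most $2\delta j\vt^2$ whenever $j\vt^2\ge L/2$. Since $j\ge(j+1)/2$ for $j\ge1$, the lemma follows.
\end{proof}

\begin{lem}\label{lem7}
Let $L$ be a positive integer. In Regimes 1 and 2, $\Lambda_n([v/\vt^2])$ converges weakly to $\Lambda(v)$ in $\mathbb D[-L,L]$. In Regime 3, $(\Lambda_n(j))_{|j|\le L}\dto(\Lambda(j))_{|j|\le L}$.
\end{lem}
\begin{proof}
[i] Reduction in Regimes 1 and 2. Put $\xi_i=h^{-1/2}(W_{t_i}-W_{t_{i-1}})$ and
\begin{align*}
z_i^0=c_{i-1}^\TT\xi_i+\tr\bigl(Q_{i-1}(\xi_i\xi_i^\TT-I_d)\bigr).
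\end{align*}
These are martingale differences with conditional variance $J_{i-1}$. By \eqref{basic}, $\zeta_i(\beta)-a_{i-1}(\alpha_0)\xi_i\to0$ in every $L^l$, uniformly in $i$ and $\beta$. By \eqref{score}, the martingale differences $z_i-z_i^0$ therefore tend to zero in $L^l$, uniformly in $i$.

Let $\sum^{(v)}$ denote the sum over $n_*<i\le n_*+[v/\vt^2]$, with the same sign convention as $\int_0^v$. Lemmas \ref{lem4}(i) and \ref{lem5} show that, uniformly on $[-L,L]$,
\begin{align}\label{red}
\Lambda_n([v/\vt^2])=\Lambda_n^0(v)+o_p(1),\qquad
\Lambda_n^0(v)=\vt\sum\nolimits^{(v)}z_i^0-\frac{\vt^2}2\Bigl|\sum\nolimits^{(v)}J_{i-1}\Bigr| .
\end{align}

[ii] Regime 1. Since $h/\vt^2\to\infty$, Lemma \ref{lem3}(i) gives $\vt^2\sum^{(v)}J_{i-1}\pto\mathcal Jv$. The convergence is uniform on $[-L,L]$ by monotonicity. The fourth moments of the terms $\vt z_i^0$ in this window sum to $O(\vt^2)$. Apply the martingale functional central limit theorem (McLeish, 1974) to the partial sums started at $v=-L$, and subtract their value at $v=0$. This gives $\Lambda_n^0\to\Lambda$ weakly.

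[iii] Regime 2. Let $\lambda_n=h/\vt^2$ and
\begin{align*}
X_v^n=X_{t_{n_*}+\lambda_nv},\qquad
\mathcal W_v^n=\lambda_n^{-1/2}(W_{t_{n_*}+\lambda_nv}-W_{t_{n_*}}),\qquad
\mathbb B_v^n=\vt\sum\nolimits^{(v)}(\xi_i\xi_i^\TT-I_d).
\end{align*}
The observation times become the grid $\vt^2\mathbb Z$, and the increments of $\mathcal W^n$ on it are the $\vt\xi_i$. The process $X^n$ solves \eqref{Y} driven by $\mathcal W^n$, with $(\lambda_n,\theta_k^*)$ in place of $(\lambda,\theta_k^0)$ and with the switch at a time in $[0,\vt^2)$.

Fix $N$ and round the points $mL/N$, $|m|\le N$, down to the grid. Let $Y^{n,N}$ be the piecewise constant Euler scheme for \eqref{Y} on this partition, driven by $\mathcal W^n$ and started from the value of $X^n$ at the first point. Let $\Lambda^{n,N}$ be $\Lambda_n^0$ with $X^n$ replaced by $Y^{n,N}$ in $c$, $Q$ and $J$. By \textbf{[C1]} and Gronwall's inequality, $Y^{n,N}$ has bounded moments and $\lim_N\limsup_n\sup_{|v|\le L}\|X_v^n-Y_v^{n,N}\|_4=0$. As $c,Q,J$ are regular, Doob's inequality gives
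\begin{align}\label{euler}
\lim_{N\to\infty}\limsup_n\EE\sup_{|v|\le L}|\Lambda_n^0(v)-\Lambda^{n,N}(v)|=0 .
\end{align}

The initial value of $Y^{n,N}$ converges in law to $\mu_1$ by Lemma \ref{lem2}(ii), and it is independent of the later increments of $(\mathcal W^n,\mathbb B^n)$. By Donsker's theorem, $(\mathcal W^n,\mathbb B^n)$ converges weakly to a pair of Wiener processes $(\mathcal W,\mathbb B)$. They are independent because third Gaussian moments vanish, and $\mathrm{Var}\,\tr(Q\mathbb B_1)=2\tr(Q^2)$ for symmetric $Q$.

For fixed $N$, the process $\Lambda^{n,N}$ is a finite combination of increments of $\mathcal W^n$, $\mathbb B^n$ and time. Its coefficients are continuous functions of the initial value and of finitely many increments of $\mathcal W^n$. It therefore converges weakly to the corresponding Euler approximation of
\begin{align}\label{lim2}
\int_0^vc(Y_u)^\TT\dd\mathcal W_u+\int_0^v\tr\bigl(Q(Y_u)\dd\mathbb B_u\bigr)-\frac12\Bigl|\int_0^vJ(Y_u)\dd u\Bigr| .
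\end{align}
These approximations tend to \eqref{lim2} as $N\to\infty$, by the argument for \eqref{euler}. Theorem 3.2 of Billingsley (1999) now shows that $\Lambda_n^0$ converges weakly to \eqref{lim2}. Given $(Y,\mathcal W)$, the second integral is a centered Gaussian process with independent increments and variance $|\int_0^v\sigma^2(Y_u)\dd u|$. Hence \eqref{lim2} has the law of $\Lambda$.

[iv] Regime 3. The state $x=X_{t_{n_*-L}}$ converges in law to $\mu_1$ and is independent of the later increments of $W$. Over the next $2L$ steps, $X$ moves by $o_p(1)$. Up to $o_p(1)$, uniformly in $\beta$, the vectors $\zeta_{n_*+i}(\beta)$, $-L<i\le L$, are thus conditionally independent centered Gaussian vectors. With $A_k=A(x,\alpha_k^0)$, their limiting covariances are $A_1$ for $i\le0$, $\varphi A_1+(1-\varphi)A_2$ for $i=1$, and $A_2$ for $i\ge2$. Since $\hat\alpha_k\pto\alpha_k^0$,
\begin{align*}
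y_{n_*+i}=\tfrac12\zeta_{n_*+i}^\TT(A_2^{-1}-A_1^{-1})\zeta_{n_*+i}+\tfrac12\log\det(A_1^{-1}A_2)+o_p(1).
\end{align*}
Simultaneous diagonalization of $A_1$ and $A_2$ gives \eqref{walk}.
\end{proof}

\begin{lem}\label{lem8}
Almost surely, $\limsup_{|v|\to\infty}\Lambda(v)/|v|<0$ and $\Lambda$ has a unique maximizer. Put $Z=e^\Lambda$ and $Z^u=Z(u+\cdot)/Z(u)$. In Regimes 1 and 2,
\begin{align}\label{shift}
\EE[Z(u)F(Z^u)]=\EE F(Z)
\end{align}
for every $u\in\RR$ and every measurable $F\ge0$. The same holds for $u\in\mathbb Z$ in Regime 3 with $\varphi=0$.
\end{lem}
\begin{proof}
The first claim follows from Lemmas \ref{lem6} and \ref{lem7} and the portmanteau theorem. In particular, a maximizer exists.

Consider \eqref{shift} in Regime 2. Let $\mathbb P_u$ be the joint law of $Y$ and the increments of $\tilde B$, when the switch in \eqref{Y} occurs at time $u$ and $\dd\tilde B_v=\sigma(Y_v)1_{\{v<u\}}\dd v+\dd B_v$. With $b_k=b(\cdot,\beta_k^0)$ and $A=A(\cdot,\alpha_0)$, define
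\begin{align*}
\mathcal L(v,v')=\int_v^{v'}\bigl((b_1-b_2)^\TT A^{-1}\bigr)(Y_t)\Bigl(\dd Y_t-\frac\lambda2(b_1+b_2)(Y_t)\dd t\Bigr)+\int_v^{v'}\sigma(Y_t)\Bigl(\dd\tilde B_t-\frac12\sigma(Y_t)\dd t\Bigr).
\end{align*}
Under $\mathbb P_0$ we have $\mathcal L(0,v)=\Lambda(v)$. The laws $\mathbb P_u$ and $\mathbb P_0$ agree up to time $\min\{0,u\}$ and have the same dynamics after $\max\{0,u\}$. Both equations have unique nonexplosive solutions. Girsanov's theorem (Liptser and Shiryaev, 2001, Chapter 7) thus gives $\dd\mathbb P_u/\dd\mathbb P_0=Z(u)$. A shift of time by $u$ carries $\mathbb P_u$ to $\mathbb P_0$ and $\log Z^u=\mathcal L(u,u+\cdot)$ to $\mathcal L(0,\cdot)$. This is \eqref{shift}.

Regime 1 is the case of constant $\sigma=\mathcal J^{1/2}$ without the first integral. In Regime 3 with $\varphi=0$, condition on $Y_0$. Then $Z(u)$ is the likelihood ratio for moving the change in an independent Gaussian sequence by $u$ places, and the same argument applies.

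We turn to uniqueness. In Regime 3, given $Y_0$, the $y_i^0$ are independent and have no atoms by \textbf{[A3]}, so the values of $\Lambda$ are distinct. In Regimes 1 and 2, $(Z(v))_{v\ge0}$ is a continuous positive local martingale that starts at $1$ and tends to $0$. By optional stopping, its supremum exceeds $x\ge1$ with conditional probability $1/x$, given the past at time $0$. Hence $\sup_{v\le0}Z(v)\ne\sup_{v\ge0}Z(v)$ almost surely. By \eqref{shift} and $Z(u)>0$, the same holds with $0$ replaced by any rational $u$. Two distinct maximizers would contradict this at a rational point between them.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
The index $\hat\jmath=n\hat\tau_n-n_*$ maximizes $\Lambda_n$, and $\Lambda_n(0)=0$. By Lemma \ref{lem6}, $\vt^2\hat\jmath=O_p(1)$. By Lemmas \ref{lem7} and \ref{lem8}, the contrast converges weakly on compact sets to a continuous process with a unique maximizer. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives $\vt^2\hat\jmath\dto\argmax\Lambda$ in Regimes 1 and 2, and $\hat\jmath\dto\argmax\Lambda$ in Regime 3. It remains to note that $n(\hat\tau_n-\tau_*)=\hat\jmath-(n\tau_*-n_*)$.
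\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
By the definition of $\mathcal C_n$,
\begin{align*}
\{\UU_n(n_*+1)\ge\tfrac\gamma2,\ \UU_n(n_*-1)<1-\tfrac\gamma2\}\subset\{\tau_*\in\mathcal C_n\}
\subset\{\UU_n(n_*+1)\ge\tfrac\gamma2,\ \UU_n(n_*-2)<1-\tfrac\gamma2\}.
\end{align*}
By Lemma \ref{lem6}, $\vt^2\sum_{|j|\vt^2\ge L}e^{\Lambda_n(j)}$ tends to zero in probability as $n\to\infty$ and then $L\to\infty$. By Lemma \ref{lem7}, the full sum $\vt^2\sum_je^{\Lambda_n(j)}$ is bounded away from zero in probability. This gives the bound on the length, and it lets us pass to the limit in $\UU_n$.

[i] Regimes 1 and 2. Let $\UU(v)=\int_{-\infty}^vZ/\int Z$. The variables $\UU_n(n_*+j)$, $|j|\le2$, converge jointly to the same limit $\UU(0)$. Observe that $\UU(0)=\int_{-\infty}^{-u}Z^u/\int Z^u$ and $1/\int Z=Z^u(-u)/\int Z^u$. For measurable $f\ge0$, \eqref{shift} gives
\begin{align}\label{pivot}
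\EE f(\UU(0))=\int\EE\Bigl[Z(u)\frac{f(\UU(0))}{\int Z}\Bigr]\dd u
=\int\EE\Bigl[f(\UU(-u))\frac{Z(-u)}{\int Z}\Bigr]\dd u=\int_0^1f(x)\dd x .
\end{align}
So $\UU(0)$ is uniform, and the coverage tends to $1-\gamma$.

[ii] Regime 3. Let $\pi_j=Z(j)/\sum_iZ(i)$ and $\UU^\varphi(j)=\sum_{i\le j}\pi_i$. Then
\begin{align}\label{miss}
\limsup_nP(\tau_*\notin\mathcal C_n)\le P(\UU^\varphi(1)\le\gamma/2)+P(\UU^\varphi(-1)\ge1-\gamma/2).
\end{align}
For $\varphi=0$, the computation \eqref{pivot} with sums gives
\begin{align*}
P(\UU^0(0)\le x)=\EE\sum_j\pi_j1_{\{\sum_{i\le j}\pi_i\le x\}}\le x,\qquad
P(\UU^0(-1)\ge1-x)=\EE\sum_j\pi_j1_{\{\sum_{i\ge j}\pi_i\le x\}}\le x .
\end{align*}
In \eqref{walk} only $y_1^0$ depends on $\varphi$, and $\partial_\varphi y_1^0=\frac12\sum_l\nu_l^{-1}(1-\nu_l)^2\chi_{1,l}^2\ge0$. Increasing $y_1^0$ multiplies all $Z(j)$, $j\ge1$, by a common factor, so each $\UU^\varphi(j)$ decreases in $\varphi$. Thus $\UU^\varphi(-1)\le\UU^0(-1)$ and $\UU^\varphi(1)\ge\UU^1(1)$. A shift by one step shows that $\UU^1(1)$ has the law of $\UU^0(0)$. Each term in \eqref{miss} is therefore at most $\gamma/2$.
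\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
Write $\mathrm{av}_k$ for the average over $i\in\BB_k$. By Lemmas \ref{lem1} and \ref{lem4}(i), uniformly in $\theta$,
\begin{align}\label{avg}
\mathrm{av}_k\,s_i(\theta)=\mathrm{av}_kH_{i-1}(\theta,\theta_k^*)\,D(\theta_k^*-\theta)+h\,\mathrm{av}_k\,r_{i-1}(\theta,\theta_k^*)+O_p(n^{-1/2}).
\end{align}

[i] Consistency. When $\hat\alpha_k$ is defined by maximization, integrate the $\alpha$-part of \eqref{avg} along the segment from $\alpha_k^*$ to $\hat\alpha_k$. By \eqref{grad},
\begin{align*}
0\le\mathrm{av}_k\bigl(\ell_i(\hat\alpha_k,\hat\beta_k)-\ell_i(\alpha_k^*,\hat\beta_k)\bigr)=-\tfrac12\mathrm{av}_k\Gamma_{i-1}^\alpha(\hat\alpha_k,\alpha_k^*)+O_p(h+n^{-1/2}).
\end{align*}
Lemma \ref{lem3}(i), \textbf{[E]} and compactness give $\hat\alpha_k\pto\alpha_k^0$. For $\kappa=1$ we obtain in the same way
\begin{align*}
0\le h^{-1}\mathrm{av}_k\bigl(\ell_i(\hat\alpha_k,\hat\beta_k)-\ell_i(\hat\alpha_k,\beta_k^*)\bigr)=-\tfrac12\mathrm{av}_k\Gamma_{i-1}^\beta(\hat\alpha_k,\hat\beta_k,\beta_k^*)+O_p(\sqrt h+T^{-1/2}),
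\end{align*}
and hence $\hat\beta_k\pto\beta_k^0$.

[ii] Proof of \textbf{[P1]}. With probability tending to one, $\Pi\,\mathrm{av}_k\,s_i(\hat\theta_k)=0$. The block diagonal matrix $\mathrm{av}_kH_{i-1}(\hat\theta_k,\theta_k^*)$ converges to $\mu_k\diag(\frac12\Xi^\alpha,\kappa\Xi^\beta)$, which is invertible on the range of $\Pi$. So \eqref{avg} gives
\begin{align*}
\Pi D(\hat\theta_k-\theta_k^*)=O_p(h+n^{-1/2}).
\end{align*}
Up to here each block was treated separately, so the case $\kappa=0$ also covers the preliminary estimator $\hat\alpha$ of Situation II. The bound therefore holds without $\Pi$. Since $n^{-1/2}=o(\vt)$, \textbf{[P1]} follows. Under \eqref{alt}(a) the proof is complete by Remark \ref{rmk1}. From now on assume \eqref{alt}(b), so that $w_k=D(\theta_k^*-\hat\theta_k)=O_p(h)$.

[iii] Proof of \textbf{[P3]}. Let $\bar H_k$ and $\bar r_k$ be the $\mu_{\theta_k^*}$-means of $H(\cdot,\hat\theta_k,\theta_k^*)$ and $r(\cdot,\hat\theta_k,\theta_k^*)$. By Lemma \ref{lem4}(ii), replacing the two averages on the right of \eqref{avg} at $\theta=\hat\theta_k$ by these means causes an error $O_p((\sqrt{hn}+1)/n)=O_p(n^{-1/2})$. Hence
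\begin{align}\label{cent}
\Pi\bar G(\hat\theta_k,\theta_k^*)=\Pi(\bar H_kw_k+h\bar r_k)=O_p(n^{-1/2})=o_p(\vt).
\end{align}

[iv] Proof of \textbf{[P2]}. Subtracting the two relations \eqref{cent} gives
\begin{align*}
\Pi\bar H_1(w_1-w_2)=-\Pi(\bar H_1-\bar H_2)w_2-h\Pi(\bar r_1-\bar r_2)+o_p(\vt).
\end{align*}
By regularity and Lemma \ref{lem2}(iii),
\begin{align*}
|\bar H_1-\bar H_2|+|\bar r_1-\bar r_2|\le C\bigl(|\hat\theta_1-\hat\theta_2|+|\theta_1^*-\theta_2^*|\bigr)\le Ch^{-1/2}\bigl(2\vt+|w_1-w_2|\bigr).
\end{align*}
The vector $w_1-w_2$ lies in the range of $\Pi$, where $\bar H_1$ converges to an invertible matrix. Therefore
\begin{align*}
|w_1-w_2|\le O_p(\sqrt h)\bigl(2\vt+|w_1-w_2|\bigr)+o_p(\vt).
\end{align*}
This gives $w_1-w_2=o_p(\vt)$, which is \textbf{[P2]}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
The model is covered by Section \ref{sec5.1}, and we are in Regime 1 with $\mathcal J=2/\alpha_0^2$. The first claim follows from Theorem \ref{th1} and Proposition \ref{prop1}.

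For $\hat\alpha_k=\alpha_k^*$, conditions \textbf{[P1]} and \textbf{[P2]} hold with $\hat e=1$. The score is $(\zeta_i^2-\alpha^2)/\alpha^3$, and in the stationary state $\EE(\Delta X_i)^2=\alpha^2(1-e^{-\beta h})/\beta$. Thus
\begin{align*}
\bar G(\theta_k^*,\theta_k^*)=\frac1{\alpha_k^*}\Bigl(\frac{1-e^{-\beta h}}{\beta h}-1\Bigr)=-\frac{\beta h}{2\alpha_0}(1+o(1)),\qquad k=1,2 .
\end{align*}
In the proof of Lemma \ref{lem5}, \textbf{[P3]} served only to discard the term $\vt\hat e^\TT\bar G$. Keeping this term and using Lemma \ref{lem4}(i), we get, uniformly in $j$,
\begin{align*}
\Lambda_n(j)=-\frac{\beta}{2\alpha_0}\,j\vt h+o(n\vt h)+O_p\bigl(\vt\sqrt n+n\vt^2+1\bigr).
\end{align*}
The last term is $O_p(n\vt^2)=o_p(n\vt h)$. Hence $\Lambda_n(j)/(n\vt h)$ is uniformly close to $-\beta j/(2\alpha_0n)$, which is largest at $j=-n_*$. It follows that $\hat\tau_n\pto0$.
\end{proof}

\end{document}
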